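\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tri}{\mathrm{tri}}
\newcommand{\cnt}{\mathrm{cnt}}
\newcommand{\role}[1]{\mathsf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Private Summation with Bounded Influence\\ in the Multi-Message Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
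\maketitle

\begin{abstract}
In the shuffle model of differential privacy, the sum of $n$ values in $[0,1]$ can be estimated with the central-model MSE (mean squared error) $O(1/\epsilon^2)$ from a constant number of messages per user. In the protocol of Balle, Bell, Gasc\'on and Nissim (CCS 2020) that achieves this, one dishonest user can move the estimate by $\Theta(n)$. Their recursive protocol resists such manipulation, but its error and number of messages grow with $n$. They asked whether the accurate protocol can be made robust at low cost.

We show that central accuracy, constantly many messages and constant influence can be had together. In our model every user, honest or not, sends one message to each of $m$ shufflers, and the influence is the worst-case change in the output caused by one user's messages. Let $n$ be large, $n^{-0.01}\le\epsilon\le1$ and $\exp(-n^{0.01})\le\delta\le1/n$. For every fixed $m\ge9$ we give an $(\epsilon,\delta)$-private protocol with MSE $O(1/\epsilon^2)$ and influence at most $1+\frac{2}{m-8}+o(1)$. Every protocol with this MSE has influence at least $1+\frac1{m-1}-o(1)$, so the optimum is $1+\Theta(1/m)$. Our analyzer is nonlinear, and it has to be: at this MSE, an analyzer that adds up per-message values has influence $\Omega(\epsilon^{-1}\log\log(1/\delta))$, however many messages are sent. The results are asymptotic and the constants are large.
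\end{abstract}

\section{Introduction}

The shuffle model \cite{prochlo,EFMRTT,CSUZZ} places an anonymous channel between $n$ users and an untrusted data collector. Its benchmark problem is real summation, in which the collector estimates $\sum_i x_i$ for private inputs $x_i\in[0,1]$. A trusted curator solves this problem with MSE $O(1/\epsilon^2)$ by adding Laplace noise \cite{DMNS}. With one shuffled message per user the MSE grows like $n^{1/3}$ \cite{BBGN19}. With a constant number of messages the curator's rate is recovered for $\delta=1/\mathrm{poly}(n)$ \cite{BBGN20,GMPV}.

The protocols of \cite{BBGN20,GMPV} run the secure summation scheme of Ishai, Kushilevitz, Ostrovsky and Sahai \cite{IKOS} (IKOS) on noisy inputs. Each message is a uniform element of a large group, so the collector cannot notice a user whose shares add up to an illegal value. One such user can ruin the estimate. Balle, Bell, Gasc\'on and Nissim \cite{BBGN20} contrast this with their recursive protocol, in which a user's effect is bounded by a constant, but which uses $O(\log\log n)$ messages and has an error that grows with $n$ and $1/\delta$. They leave open whether the weakness of the IKOS-based protocol can be removed efficiently \cite[Sections 1.1 and 8]{BBGN20}.

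Checking the range of each user's contribution would not settle the matter. For the error to be independent of $\delta$, the noise needs tails at least as heavy as those of the Laplace distribution. Existing protocols produce these tails by letting an honest user occasionally contribute a large value, and a dishonest user can contribute that value every time. If large values are forbidden, the total noise is a sum of bounded independent terms and its tails are too light.

\subsection{Our Contributions}

We call the largest change in the output that one user's messages can cause the \emph{influence} of a protocol. An accurate protocol has influence at least about $1$, since users can lie about their inputs. We work with $m$ parallel shufflers, each taking one message per user. In this overview $m$ is fixed, $n\to\infty$, $n^{-0.01}\le\epsilon\le1$ and $\exp(-n^{0.01})\le\delta\le1/n$.

Our first contribution is a protocol (Theorem~\ref{thm:main}). For any $m\ge9$ it is $(\epsilon,\delta)$-differentially private, its messages have $O(\log n)$ bits, and
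\[
\mse=O(1/\epsilon^2),\qquad \text{influence}\le 1+\frac{2}{m-8}+o(1).
\]
Thus nine messages give influence $3+o(1)$. The protocol takes one round and needs no setup, public randomness or computational assumption. The influence bound holds for every possible collection of messages, so it covers coalitions that see the honest messages before choosing their own. This gives the combination of properties asked for in \cite{BBGN20}, through a new protocol and not a modification of IKOS.

Our second contribution is a lower bound for arbitrary analyzers (Theorem~\ref{thm:lower}). For $m\ge2$, every protocol with MSE $o(\log(1/\delta)/\epsilon^2)$ has influence at least $1+\frac1{m-1}-o(1)$. Hence central accuracy, a fixed number of messages and influence $1+o(1)$ cannot be had together. For large $m$, the excess influence of our protocol is optimal up to a factor of about two.

Our third contribution concerns additive analyzers, which assign a real value to each message and output the total. At MSE $O(1/\epsilon^2)$ their influence is $\Omega(\epsilon^{-1}\log\log(1/\delta))$ for any number of messages (Theorem~\ref{thm:additive}). Nonlinear analyzers are therefore strictly more powerful here, although the function being computed is a sum.

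\subsection{Closest Prior Work}

Ghazi, Kumar, Manurangsi and Pagh \cite{GKMP}, and the same authors with Sinha \cite{GKMPS}, approach the error of the Laplace mechanism with $1+o(1)$ messages in expectation. They hide the inputs among groups of messages that sum to zero, and we borrow this idea. Their analyzers are additive and a user's contribution is unbounded. The paper \cite{GKMP} also proves that single-message counting has MSE $\Omega(\log n)$ for $\epsilon=O(1)$ and $\delta=n^{-\Omega(1)}$. Theorem~\ref{thm:lower} gives a bound of this kind at $m=1$ and extends it to several messages. Theorem~\ref{thm:additive} is related to their bound for nonnegative infinitely divisible noise \cite[Lemma 15]{GKMP}.

Cheu and Zhilyaev \cite{CZ} bound the effect of corrupt users on a two-message histogram protocol. Asi et al.\ \cite{Asi} study malicious users in vector summation and compare one shuffler with several. In both protocols the MSE bound carries a factor $\log(1/\delta)$. Wang et al.\ \cite{Wang} defend general shuffle protocols by running them on a tree of user groups. For constant $\epsilon$ and $\delta=1/\mathrm{poly}(n)$, their summation protocol uses polylogarithmically many messages and has absolute error $O(1)$ without attackers and $O(\log^3n)$ with one. Their attacker may also flood a shuffler, which the model of \cite{BBGN20} used here excludes.

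\subsection{Other Related Work}

Cheu, Smith and Ullman \cite{CSU} study manipulation in the local model. Given several non-colluding servers, inputs can be validated directly \cite{Prio,Talwar}. Privacy in the presence of users who withhold their noise was formalized in \cite{BCJM}.

Two of our ingredients are familiar from other areas. The flattening of a Gaussian reduced modulo a lattice is a basic tool in lattice cryptography \cite{MR}. Recovering a number from noisy residues at geometrically spaced scales is the principle behind Kitaev's phase estimation \cite{Kitaev}. Modular Gaussian noise also appears in private aggregation \cite{KLS}, where wrap-around is a source of error to be kept rare. In our protocol wrap-around is what removes the dependence on $\delta$.

\section{The Shuffle Model with Dishonest Users}

\subsection{The Shuffle Model}

We use the parallel shuffle model of \cite{BBGN20}. An $m$-message protocol $\cP=(\cR,\cA)$ has finite message spaces $\mathbb{Y}_1,\dots,\mathbb{Y}_m$. Every user independently applies the randomizer $\cR:[0,1]\to\mathbb{Y}_1\times\dots\times\mathbb{Y}_m$ to their input and sends coordinate $a$ to shuffler $a$. The collector obtains the \emph{view} $H=(H_1,\dots,H_m)$, where $H_a$ is a multiset of $n$ elements of $\mathbb{Y}_a$, and outputs the real number $\cA(H)$.

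Two distributions $Q,Q'$ are \emph{$(\epsilon,\delta)$-close} if $Q(E)\le e^\epsilon Q'(E)+\delta$ and $Q'(E)\le e^\epsilon Q(E)+\delta$ for all events $E$. The protocol is $(\epsilon,\delta)$-DP if its views on any two inputs that differ in one coordinate are $(\epsilon,\delta)$-close.

\subsection{Influence}

For views $H,H'$ let $\dist(H,H')=\max_a|H_a\setminus H'_a|$, where the difference is taken between multisets.

\begin{definition}
The influence $\Inf(\cP)$ is the maximum of $|\cA(H)-\cA(H')|$ over all views with $\dist(H,H')\le1$, whether or not honest users can produce them.
\end{definition}

Two views are at distance at most one exactly when they can arise from message vectors that differ in a single user. Replacing one message per shuffler at a time gives
\begin{equation}\label{eq:lip}
|\cA(H)-\cA(H')|\le\Inf(\cP)\cdot\dist(H,H').
\end{equation}
In particular, $t$ dishonest users move the output by at most $t\cdot\Inf(\cP)$.

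\subsection{Observations About the Model}

\paragraph{Missing and surplus messages.} The analyzer can substitute a default for a missing or malformed message, so \eqref{eq:lip} also covers dropouts. We rely on each shuffler accepting at most one message per user.

\paragraph{Randomized analyzers.} We take $\cA$ to be deterministic. Replacing a randomized analyzer by its expectation does not increase the MSE, so our lower bounds apply to its expected output.

\paragraph{Privacy under collusion.} Our protocol keeps the shuffled messages of any $n/2$ or more honest users differentially private, in the spirit of \cite{BCJM}. By post-processing, privacy survives if all other users collude with the collector. Our lower bounds do not assume this property.

\section{Robust Summation in the Shuffle Model}

Accuracy is measured on honest executions by
\[
\mse(\cP)=\sup_{\vec x\in[0,1]^n}\Ex\Big[\Big(\cA(H)-\sum_ix_i\Big)^2\Big].
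\]
By \eqref{eq:lip}, the root mean squared error with $t$ dishonest users is at most $\sqrt{\mse(\cP)}+t\cdot\Inf(\cP)$. For our protocol this is $O(1/\epsilon+t)$, the same order as for a trusted curator to whom $t$ users lie. Table~\ref{tab:compare} compares our results with earlier ones.

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c}
Reference & MSE & Num.\ messages & Influence\\\hline
\cite{BBGN19} & $\tilde O(n^{1/3})$ & $1$ & $1+o(1)$\\
\cite{BBGN20}, recursive & $\mathrm{polylog}(n)$ & $O(\log\log n)$ & $O(1)$\\
\cite{BBGN20,GMPV}, IKOS & $O(1)$ & $O(1)$ & $\Theta(n)$\\
\cite{GKMPS} & $O(1)$ & $1+o(1)$ expected & unbounded\\\hline
Theorem~\ref{thm:main} & $O(1)$ & $m\ge9$ & $\le1+\frac2{m-8}+o(1)$\\
Theorem~\ref{thm:lower}, any analyzer & $o(\log n)$ & $m\ge2$ & $\ge1+\frac1{m-1}-o(1)$\\
Theorem~\ref{thm:additive}, additive & $O(1)$ & any & $\Omega(\log\log n)$
\end{tabular}
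\caption{Real summation for fixed $\epsilon\le1$, fixed $m$, $\delta=1/\mathrm{poly}(n)$ and $n\to\infty$.}
\label{tab:compare}
\end{table}

\subsection{Our Results}

\paragraph{The protocol.} Suppose a sum $S$ has sensitivity one. Adding Gaussian noise $\xi$ of variance $\sigma^2$ incurs a privacy loss of about $|\xi|/\sigma^2$. Bounding $|\xi|$ except with probability $\delta$ is what costs a factor $\log(1/\delta)$ in the MSE. If we reveal only $S+\xi\bmod q$, for some $q\ge\sigma$, a large $\xi$ looks like a small one and the loss is always $O(q/\sigma^2)$.

We reveal such residues at a sequence of levels, with $q_i=4^iq_0$, $\sigma_i=3^iq_0$ and $q_0=\Theta(1/\epsilon)$. The top level is noisy enough to be revealed without reduction. The privacy losses form a geometric series with sum $O(\epsilon)$. The analyzer works from the top down, using each estimate to interpret the next residue. Since $q_i/\sigma_i$ grows, mistakes at high levels are rare and the MSE is $O(q_0^2)$.

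Near-Gaussian noise can be assembled from tiny contributions, so no user needs a large one. The remaining difficulty is to reveal \emph{only} a residue without giving a dishonest user control over it. We do this by spreading a count over a two-dimensional grid, so that the view determines the count modulo the size of the grid in many redundant ways.

\paragraph{The lower bounds.} Privacy of one shuffler's output forces users with input $0$ to send, quite often, messages typical of input $1$. So a few users with input $0$ can each imitate input $1$ in one shuffler without visibly changing the view. Completing the imitation then requires replacing only a fraction $1-1/m$ of their messages, and must raise the output by one per user. The bound for additive analyzers compares the tail that privacy requires with the tail that bounded summands allow.

\section{Constant Error with Constant Influence}\label{sec:protocol}

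We present the two building blocks and then the protocol. Proofs of lemmas are in the appendices.

\subsection{Wrapped Noise}

Our noise consists of counts of users, so we work with the Poisson weights $\pi_\lambda(g)=e^{-\lambda}\lambda^g/g!$.

\begin{lemma}\label{lem:shift}
If $g,d$ are integers with $|g-\lambda|+|d|\le\lambda/2$, then
\[
\left|\ln\frac{\pi_\lambda(g+d)}{\pi_\lambda(g)}\right|\le\frac{2|d|\,(|g-\lambda|+|d|)}{\lambda}.
\]
\end{lemma}

Summing over a residue class replaces the deviation $|g-\lambda|$ by the modulus.

\begin{lemma}\label{lem:wrap}
Let $q\ge\sqrt\lambda$ and $d$ be integers with $|d|\le q$, and let $\Delta+|d|\le\lambda/2$. Let $\cG$ be the intersection of $[\lambda-\Delta,\lambda+\Delta]$ with a residue class modulo $q$. Then
\[
\sum_{g\in\cG}\pi_\lambda(g+d)\ge e^{-10|d|q/\lambda}\sum_{g\in\cG}\pi_\lambda(g).
\]
\end{lemma}

\subsection{Robust Modular Counting}

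Let $q=b^2$ and let $e_1,e_2$ be the unit vectors of $\Z_b^2$. For each $v\in\Z_b^2$, suppose $A_v$ users send $(v,v,v)$ to three shufflers and $B_v$ users send $(v,v-e_1,v-e_2)$. The three histograms are
\begin{equation}\label{eq:grid}
h_0(v)=A_v+B_v,\qquad h_1(v)=A_v+B_{v+e_1},\qquad h_2(v)=A_v+B_{v+e_2}.
\end{equation}
They do not change if every $A_v$ increases by one and every $B_v$ decreases by one, which lowers $\sum_vB_v$ by $q$. They do determine $\sum_vB_v$ modulo $q$. To read this residue, put $\nabla_j=h_j-h_0$ and, for each starting point $o\in\Z_b^2$, define
\[
\cnt_o(h)=\sum_{\alpha=0}^{b-1}\sum_{\beta=0}^{b-1}\left(\sum_{l=0}^{\alpha-1}\nabla_1(o+le_1)+\sum_{l=0}^{\beta-1}\nabla_2(o+\alpha e_1+le_2)\right).
\]
This makes sense for any three functions $h=(h_0,h_1,h_2)$ on $\Z_b^2$. A dishonest user can badly disturb a few of these readings, but moves the average reading by only $O(\sqrt q)$.

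\begin{lemma}\label{lem:grid}
(i) If \eqref{eq:grid} holds, then $\cnt_o(h)=\sum_vB_v-qB_o$ for every $o$.
(ii) If $h,h'$ are arbitrary and $\|h_j-h'_j\|_1\le2$ for $j=0,1,2$, then $\frac1q\sum_o|\cnt_o(h)-\cnt_o(h')|\le4b$.
\end{lemma}

\subsection{Private Summation}

\paragraph{Parameters.} Given $n^{-1/100}\le\epsilon\le1$ and $9\le m\le n^{1/100}$, set
\begin{gather*}
k=m-8,\qquad p=\lceil n^{1/5}/k\rceil,\qquad P=kp,\qquad r=\lceil n^{1/3}\rceil,\qquad\gamma=n^{-3/5},\\
\omega=n^{1/100},\qquad K=\lceil\log_3\omega\rceil,\qquad\Lambda=n^{3/5},\qquad N=\Big\lfloor\frac{n}{4(k+1)}\Big\rfloor,
\end{gather*}
and for $0\le i\le K$ set
\[
b_i=2^i\big\lceil10\sqrt{P/\epsilon}\,\big\rceil,\qquad q_i=b_i^2=4^iq_0,\qquad\sigma_i=3^iq_0,\qquad\mu_i=\frac{n\sigma_i^2}{(k+1)N}.
\]
In the analysis of the protocol $n$ exceeds an absolute constant, and all implied constants are absolute. We will use the estimates
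\begin{equation}\label{eq:sizes}
\begin{gathered}
n^{0.2}\le P\le2n^{0.2},\qquad100P/\epsilon\le q_0\le121P/\epsilon=O(n^{0.21}),\qquad N\ge n^{0.99}/5,\\
4^K=O(n^{0.013}),\qquad\omega q_0\le\sigma_K\le3\omega q_0=O(n^{0.22}),\qquad4\sigma_i^2\le\mu_i\le5\sigma_i^2.
\end{gathered}
\end{equation}

\paragraph{Shufflers.} The $m=k+8$ shufflers are used as follows.
\begin{itemize}
\item There are $k+1$ \emph{data} shufflers, numbered $0,\dots,k$, and one \emph{refund} shuffler. Their messages lie in $\{0,\dots,p\}$ and the default is $0$.
\item Two \emph{token} shufflers carry the tokens $0,\dots,K$. One takes the even tokens and the other the odd tokens. The default is $\bot$.
\item Three \emph{grid} shufflers carry pairs $(i,v)$ with $0\le i<K$ and $v\in\Z_{b_i}^2$. The default is $\bot$.
\item One \emph{remainder} shuffler carries elements of $\{0,\dots,r\}$.
\end{itemize}

\paragraph{Randomizer.} A user with input $x$ splits $\lfloor Px\rfloor$ over $k$ of the data shufflers. The one left free is chosen at random and is called the user's \emph{gap}. The fractional part of $Px$ is sent by randomized response, like the last digit in the recursive protocol of \cite{BBGN20}. All other messages are determined by a random \emph{role} that does not depend on $x$. See Table~\ref{tab:roles} and Algorithm~\ref{alg:rand}.

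By \eqref{eq:sizes}, the roles other than $\role{idle}$ that are available to a user have total weight $O(\Lambda q_K+\sigma_K^2)=O(n^{0.823})$. We give $\role{idle}$ the weight that brings the total to $N$. This weight is at least $N/2\ge\Lambda$.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{l|c|c|c|c|c|c}
Role & Gaps & Weight & In the gap & Refund & Tokens & Grid shufflers\\\hline
$\role{even}(u)$ & all & $\Lambda$ & $u$ & $u$ & & \\
$\role{step}(u)$ & all & $\Lambda$ & $u+1$ & $u$ & $0$ & \\
$\role{noise}(i)$ & $0$ & $\sigma_i^2$ & & & $i,\ i+1$ & \\
$\role{noise}(K)$ & $0$ & $\sigma_K^2$ & & & $K$ & \\
$\role{mask}(i,v)$ & $0$ & $\Lambda$ & & & $i,\ i+1$ & $(i,v),(i,v-e_1),(i,v-e_2)$\\
$\role{cover}(i,v)$ & $0$ & $\Lambda$ & & & & $(i,v),(i,v),(i,v)$\\
$\role{idle}$ & all & the rest & & & &
\end{tabular}
\caption{The roles, the gaps for which they are available, and the messages they send. Here $0\le u<p$, $0\le i<K$ and $v\in\Z_{b_i}^2$. Unspecified messages take their default values.}
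\label{tab:roles}
\end{table}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Local Randomizer $\cR$}\label{alg:rand}
\KwIn{$x\in[0,1]$}
Let $s\gets\lfloor Px\rfloor$ and $\rho\gets Px-s$\;
Write $s$ as a sum of $k$ pieces in $\{0,\dots,p\}$ by any fixed rule\;
Choose a gap uniformly from $\{0,\dots,k\}$ and send the pieces, in order, to the other data shufflers\;
Choose a role available for this gap with probability $(\text{its weight})/N$ and send its messages\;
Let $y\gets\lfloor r\rho\rfloor+\mathrm{Ber}(r\rho-\lfloor r\rho\rfloor)$\;
With probability $\gamma$, replace $y$ by a uniform element of $\{0,\dots,r\}$\;
Send $y$ to the remainder shuffler\;
\end{algorithm}

\paragraph{Analyzer.} Rounding an estimate to the nearest number with a given residue is discontinuous, and an attacker could exploit the jump. Algorithm~\ref{alg:an} uses the triangle wave $\tri_q$ in its place. This is the function of period $q$ with $\tri_q(y)=y$ on $[-q/4,q/4]$ and $\tri_q(y)=q/2-y$ on $[q/4,3q/4]$. It is $1$-Lipschitz and $|\tri_q|\le q/4$.

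\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Analyzer $\cA$}\label{alg:an}
\KwIn{A view}
Let $X\gets(\text{sum of all data messages})-(\text{sum of all refund messages})$\;
For $0\le i\le K$, let $Y_i$ be the number of tokens $i$, and let $U_i\gets X-\sum_{l=0}^i(-1)^lY_l$\;
Let $z_K\gets U_K+(-1)^K\mu_K$\;
\For{$i\gets K-1$ \KwTo $0$}{
Let $h^{(i)}$ be the three histograms of grid messages of the form $(i,\cdot)$\;
For each $o\in\Z_{b_i}^2$, let $\theta_{i,o}\gets U_i+(-1)^i\big(\mu_i+\cnt_o(h^{(i)})\big)$\;
Let $z_i\gets z_{i+1}+\frac1{q_i}\sum_o\tri_{q_i}(\theta_{i,o}-z_{i+1})$\;
}
Let $\hat\rho\gets\big(\frac1r(\text{sum of all remainder messages})-n\gamma/2\big)/(1-\gamma)$\;
\KwRet{$(z_0+\hat\rho)/P$}
\end{algorithm}

\begin{theorem}\label{thm:main}
There are absolute constants $C$ and $n_0$ such that the following holds for $n\ge n_0$, $n^{-1/100}\le\epsilon\le1$ and $9\le m\le n^{1/100}$. The $m$-message protocol $\cP=(\cR,\cA)$ has messages of $O(\log n)$ bits, is $(\epsilon,\exp(-n^{1/100}))$-DP, and satisfies
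\[
\mse(\cP)\le\frac C{\epsilon^2},\qquad\Inf(\cP)\le1+\frac2{m-8}+n^{-1/20}.
\]
The same privacy guarantee holds for the shuffled messages of any set of at least $n/2$ users.
\end{theorem}

\subsection{Proof Outline}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:sizes}, each message space has at most $n$ elements. The other claims are the three lemmas of Appendix~\ref{app:protocol}.

Lemma~\ref{lem:acc} bounds the MSE. In an honest execution, every reading $\theta_{i,o}$ is congruent modulo $q_i$ to $\sum_j\lfloor Px_j\rfloor$ plus a noise term of order $\sigma_i$ that does not depend on $o$.

Lemma~\ref{lem:inf} bounds the influence. The output depends on $X$ with slope exactly $1/P$, and one user changes $X$ by at most $(k+2)p$. This accounts for $1+2/k$. The remaining messages have a vanishing effect.

Lemma~\ref{lem:priv} gives privacy. A change of one input can be hidden by changing the numbers of users in various roles. For roles of weight at least $\Lambda$ this is almost free, and for the roles $\role{noise}(i)$ Lemmas~\ref{lem:shift} and~\ref{lem:wrap} bound the cost.
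\end{proof}

\section{Lower Bounds on Influence}\label{sec:lower}

In this section and in Appendix~\ref{app:lower} we write $W=\ln(1/\delta)$ and assume
\begin{equation}\label{eq:regime}
0<\epsilon\le1,\qquad0<\delta\le(\epsilon/10)^4,\qquad n\ge2W/\epsilon.
\end{equation}
Both proofs use only inputs in $\{0,1\}$, so both bounds already hold for counting.

\subsection{Arbitrary Analyzers}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:regime} and $1\le m\le\sqrt W/(1200\epsilon)$. Every $(\epsilon,\delta)$-DP $m$-message protocol $\cP$ satisfies
\[
\Big(1-\frac1m\Big)\Inf(\cP)\ge1-10^4\,\epsilon\sqrt{\frac{\mse(\cP)}W}.
\]
\end{theorem}

The proof rests on the following property of a single shuffler: privacy with a small $\delta$ forces the total variation distance to be much smaller than $\epsilon$.

\begin{lemma}\label{lem:tv}
Assume \eqref{eq:regime}, and let $\nu_0,\nu_1$ be distributions on a finite set. Let $Q_\ell$ be the law of a multiset of $\ell$ independent samples from $\nu_0$, and let $Q'_\ell$ be the law obtained when one of the samples comes from $\nu_1$. If $Q_n$ and $Q'_n$ are $(\epsilon,\delta)$-close, then $\TV(Q_\ell,Q'_\ell)\le300\epsilon/\sqrt W$ for all $n/2\le\ell\le n$.
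\end{lemma}

Theorems~\ref{thm:main} and~\ref{thm:lower} together determine the order of the excess influence.

\begin{corollary}
Fix $C'\ge C$. Let $n\to\infty$ with $n^{-1/100}\le\epsilon\le1$, $\exp(-n^{1/100})\le\delta\le1/n$ and $9\le m=o(\sqrt W)$. The infimum $I^*$ of the influence over $(\epsilon,\delta)$-DP $m$-message protocols with MSE at most $C'/\epsilon^2$ satisfies
\[
1+\frac{1-o(1)}{m-1}\le I^*\le1+\frac{2+o(1)}{m-8}.
\]
\end{corollary}

\begin{proof}
For large $n$ the hypotheses of both theorems hold, and the error terms $10^4\sqrt{C'/W}$ and $n^{-1/20}$ are both $o(1/m)$.
\end{proof}

\subsection{Additive Analyzers}

An analyzer is \emph{additive} if $\cA(H)=\sum_a\sum_{y\in H_a}\phi_a(y)$ for some functions $\phi_a:\mathbb{Y}_a\to\mathbb{R}$. Affine debiasing can be absorbed into the $\phi_a$, so the recursive protocol of \cite{BBGN20} has this form.

\begin{theorem}\label{thm:additive}
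Assume \eqref{eq:regime}. Every $(\epsilon,\delta)$-DP protocol $\cP$ with an additive analyzer, and any number of messages, satisfies
\[
\mse(\cP)\ge\frac W{36\epsilon^2}\,e^{-4\epsilon\,\Inf(\cP)}.
\]
In particular, $\mse(\cP)\le C'/\epsilon^2$ implies $\Inf(\cP)\ge\frac1{4\epsilon}\ln\frac W{36C'}$.
\end{theorem}

The proof uses only that the output is private and is a sum of independent per-user terms, each confined to an interval of length $\Inf(\cP)$. The bound therefore also holds for an ideal aggregator that checks the range of each noisy contribution and reports the total as its estimate.

\section{Discussion}

For large $n$, resistance to manipulation costs only a constant factor in accuracy and a constant number of messages. Several questions remain.

\emph{Constants.} We chose parameters to keep the proofs short, and both $C$ and $n_0$ are far too large for practice. The IKOS-based protocol approaches the Laplace mechanism's MSE of $2/\epsilon^2$. We do not know whether that constant is compatible with influence $O(1)$.

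\emph{Fewer messages.} Our protocol says nothing about $2\le m\le8$. For large $m$, a factor of two separates our bounds on the excess influence.

\emph{Weaker attackers.} Theorem~\ref{thm:lower} concerns worst-case influence. It does not rule out a protocol with constantly many messages in which one user, who cannot see the other messages, biases the output by only $1+o(1)$ in expectation.

\appendix

\section{Analysis of the Protocol}\label{app:protocol}

Throughout this appendix the hypotheses of Theorem~\ref{thm:main} are in force.

\subsection{Accuracy}

\begin{lemma}\label{lem:acc}
$\mse(\cP)=O(1/\epsilon^2)$.
\end{lemma}

\begin{proof}
Write $P\sum_jx_j=S+\sum_j\rho_j$, where $S=\sum_j\lfloor Px_j\rfloor$. The estimate $\hat\rho$ is unbiased for $\sum_j\rho_j$. Each remainder message $y$ satisfies $\Ex(y/r-\rho)^2\le1/(4r^2)+\gamma$, so $\hat\rho$ has variance $O(n/r^2+n\gamma)=O(P^2)$. Since $q_0=O(P/\epsilon)$, it remains to show that $\Ex(z_0-S)^2=O(q_0^2)$.

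Let $G_i$ be the number of users with role $\role{noise}(i)$. It is binomial with mean $\mu_i$. Let $R_i$ be the number of users with a role $\role{mask}(i,\cdot)$, with $R_K=0$. Put $T_i=G_i+R_i$, and let $T_{-1}$ be the number of users with a $\role{step}$ role. Table~\ref{tab:roles} gives
\[
X=S+T_{-1},\qquad Y_i=T_{i-1}+T_i\quad(0\le i\le K).
\]
The sum defining $U_i$ telescopes to $U_i=S-(-1)^iT_i$. Put $\xi_i=(-1)^i(\mu_i-G_i)$. Then $z_K=S+\xi_K$. By Lemma~\ref{lem:grid}(i), $\cnt_o(h^{(i)})-R_i$ is a multiple of $q_i$, and hence so is $\theta_{i,o}-(S+\xi_i)$. Therefore
\[
z_i=z_{i+1}+\tri_{q_i}(S+\xi_i-z_{i+1}).
\]

Call a level $i<K$ \emph{bad} if $\zeta_i:=|\xi_i|+|\xi_{i+1}|>q_i/4$. If $i$ is not bad and $z_{i+1}=S+\xi_{i+1}$, then $z_i=S+\xi_i$. So $z_0=S+\xi_0$ when no level is bad. If $i$ is the highest bad level, then $z_{i+1}=S+\xi_{i+1}$ and
\[
|z_0-S|\le|\xi_{i+1}|+\sum_{l\le i}q_l/4\le\zeta_i+q_i/3\le3\zeta_i.
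\]
A binomial variable with mean $\mu\ge1$ has tenth central moment $O(\mu^5)$, by integrating Bernstein's inequality. Thus $\Ex\zeta_i^{10}=O(\sigma_i^{10})$, and
\[
\Ex(z_0-S)^2\le\Ex\xi_0^2+9\sum_{i<K}\Big(\frac4{q_i}\Big)^8\Ex\zeta_i^{10}
=O(q_0^2)\sum_{i\ge0}\Big(\frac{3^{10}}{4^8}\Big)^i.
\]
The series converges because $3^{10}=59049<65536=4^8$.
\end{proof}

\subsection{Influence}

\begin{lemma}\label{lem:inf}
$\Inf(\cP)\le1+2/k+n^{-1/20}$.
\end{lemma}

\begin{proof}
Fix any two views at distance at most one. For a quantity $f$ computed by the analyzer, let $D(f)$ be the absolute difference of its two values. There are $k+2$ data and refund shufflers, so $D(X)\le(k+2)p$. Also $D(\hat\rho)\le1/(1-\gamma)\le2$.

The quantity $U_i-X$ is the number of odd tokens that are at most $i$, minus the number of even ones. Each of these numbers is read from one shuffler, so $D(U_i-X)\le2$. Put $\tilde z_i=z_i-X$ and $\tilde\theta_{i,o}=\theta_{i,o}-X$. Then $D(\tilde z_K)\le2$, and Lemma~\ref{lem:grid}(ii) gives
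\[
\frac1{q_i}\sum_oD(\tilde\theta_{i,o})\le2+4b_i\le5b_i.
\]
The term $X$ cancels inside the triangle wave, so
\[
\tilde z_i=\tilde z_{i+1}+\frac1{q_i}\sum_o\tri_{q_i}(\tilde\theta_{i,o}-\tilde z_{i+1}).
\]
Since $\tri_{q_i}$ is $1$-Lipschitz, $D(\tilde z_i)\le2D(\tilde z_{i+1})+5b_i$. Using $b_i=2^ib_0$ and \eqref{eq:sizes},
\[
D(\tilde z_0)\le2^{K+1}+5b_0\sum_{i<K}4^i=O(4^K\sqrt{q_0})=O(n^{0.118}).
\]
The output is $(X+\tilde z_0+\hat\rho)/P$ with $P=kp\ge n^{0.2}$. It changes by at most $1+2/k+O(n^{-0.082})$.
\end{proof}

\subsection{Privacy}

We use the following published result for the remainder shuffler. It is stated in \cite{BBGN19} with equality in the condition on $\gamma$. A larger $\gamma$ amounts to post-processing.

\begin{lemma}[{\cite[Theorem 3.1]{BBGN19}}]\label{lem:blanket}
Suppose each of $n'$ users holds an element of a set of size $d$, replaces it by a uniform element with probability $\gamma<1$, and sends the result to a shuffler. For $\epsilon'\le1$ the output is $(\epsilon',\delta')$-DP provided that
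\[
\gamma\ge\max\left\{\frac{14d\log(2/\delta')}{(n'-1)\epsilon'^2},\ \frac{27d}{(n'-1)\epsilon'}\right\}.
\]
\end{lemma}

\begin{lemma}\label{lem:priv}
Let $\delta=e^{-\omega}$. The shuffled messages of any set of $n'\ge n/2$ users are $(\epsilon,\delta)$-DP.
\end{lemma}

\begin{proof}
We consider only these $n'$ users. Apply Lemma~\ref{lem:blanket} with $d=r+1$, $\epsilon'=\epsilon/2$ and $\delta'=\delta/2$, after fixing the randomness used for rounding. Its right-hand side is $O(n^{1/3+0.03-1})$, which is less than $\gamma$. So the remainder shuffler is $(\epsilon/2,\delta/2)$-DP. For fixed inputs it is independent of the other shufflers. By composition, it suffices to show that the other shufflers together are $(\epsilon/2,\delta/2)$-DP. Fix inputs $\vec x,\vec x'$ that differ in one user, the \emph{target}.

\paragraph{Reduction to role counts.} For each $a\in\{0,\dots,k\}$, the number of non-target users with gap $a$ is binomial with mean at least $2N-1$. By a Chernoff bound all these numbers are at least $N$, except with probability $(k+1)e^{-\Omega(N)}\le\delta/4$. Condition on gaps for which this holds, and call the first $N$ non-target users with each gap \emph{helpers}. Condition also on the roles of all non-helpers. Everything we have conditioned on has the same law under $\vec x$ and $\vec x'$.

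A \emph{type} $\tau$ is a gap together with a role available for it. Let $\lambda_\tau$ be its weight and $c_\tau$ the number of helpers of that type. Let $\mathcal{C}$ be the set of nonnegative integer vectors whose entries add up to $N$ for each gap. The counts for different gaps are independent multinomials, so
\begin{equation}\label{eq:product}
\Pr[c]\propto\prod_\tau\pi_{\lambda_\tau}(c_\tau)\qquad(c\in\mathcal{C}).
\end{equation}
The output of the shufflers under consideration is now a deterministic function of $c$. Call it $F(c)$ under $\vec x$ and $F'(c)$ under $\vec x'$.

Call $c\in\mathcal{C}$ \emph{typical} if $|c_\tau-\lambda_\tau|\le\omega\sqrt{\lambda_\tau}$ for all $\tau$. There are at most $n$ types, and each $c_\tau$ is binomial with mean $\lambda_\tau\ge\omega^2$. So $c$ is typical except with probability $2ne^{-\omega^2/3}\le\delta/4$. Call a type \emph{heavy} if its role is not a $\role{noise}$ role. Heavy types have $\lambda_\tau\ge\Lambda$.

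\paragraph{Hiding the change of input.} We construct an integer vector $w$ such that
\begin{equation}\label{eq:transfer}
F'(c+w)=F(c)\qquad\text{whenever }c,\ c+w\in\mathcal{C}.
\end{equation}
Let $a$ be a data shuffler other than the target's gap, and let $s_a,s'_a$ be the target's pieces there under the two inputs. If $s_a<s'_a$, then for each $s_a\le u<s'_a$ turn one $\role{step}(u)$ helper with gap $a$ into an $\role{even}(u)$ helper. If $s'_a<s_a$, make the opposite change for each $s'_a\le u<s_a$. In shuffler $a$ the net effect is to replace one message $s'_a$ by $s_a$, which undoes the target's change. The refunds stay the same.

These changes alter the number of tokens $0$ by $-d$, where $d=\sum_a(s'_a-s_a)$ satisfies $|d|\le P$. Now add $(-1)^id$ to the count of $\role{noise}(i)$ for each $0\le i\le K$, and adjust the $\role{idle}$ count of gap $0$ to keep its total at $N$. This restores the number of tokens $0$. For $i\ge1$, the number of tokens $i$ changes by $(-1)^{i-1}d+(-1)^id=0$. Each shuffler holds exactly $n'$ messages, so the numbers of default messages also agree. This proves \eqref{eq:transfer}. The heavy entries of $w$ have $\ell_1$-norm at most $3P$.

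\paragraph{Changes that the view does not register.} For $i<K$ define $\kappa_i$ to have entry $q_i$ at $\role{noise}(i)$, entry $-1$ at every $\role{mask}(i,v)$, entry $+1$ at every $\role{cover}(i,v)$, entry $-q_i$ at the $\role{idle}$ type of gap $0$, and zeros elsewhere. Its entries add up to zero. There are $q_i$ points $v$, so adding $\kappa_i$ preserves the numbers of tokens. By \eqref{eq:grid} it also preserves the grid histograms. Hence $F$ is constant on the intersection of $\mathcal{C}$ with any coset of the lattice $\mathcal{L}$ generated by $\kappa_0,\dots,\kappa_{K-1}$.

\paragraph{Comparing probabilities within a coset.} Fix a typical $c^*$ and let $g_i^*$ be its $\role{noise}(i)$ entry. For $i<K$ let
\[
\cG_i=\{g\in\Z:\ g\equiv g_i^*\ (\mathrm{mod}\ q_i),\ |g-\sigma_i^2|\le\omega\sigma_i\}.
\]
For $\vec g\in\prod_{i<K}\cG_i$ put $c(\vec g)=c^*+\sum_{i<K}\frac{g_i-g_i^*}{q_i}\kappa_i$. Every typical vector in $c^*+\mathcal{L}$ has this form.

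The heavy entries of $\kappa_i$ have $\ell_1$-norm $3q_i$. So on the heavy types, both $c(\vec g)$ and $c(\vec g)+w$ differ from $c^*$ in $\ell_1$-norm by at most
\[
M:=3P+6\omega\sum_{i<K}\sigma_i=O(n^{0.23}).
\]
By \eqref{eq:sizes} we have $\omega\sqrt{\lambda_\tau}+M\le\lambda_\tau/2$ for heavy $\tau$, and $\omega\sigma_i+P\le\sigma_i^2/2$ for all $i$. Thus all these vectors lie in $\mathcal{C}$, and the range conditions of Lemmas~\ref{lem:shift} and~\ref{lem:wrap} hold below. We treat the factors of \eqref{eq:product} in three groups.

\begin{enumerate}
\item By Lemma~\ref{lem:shift}, the product of the heavy factors at $c(\vec g)$, or at $c(\vec g)+w$, is within a factor $e^{\pm\eta}$ of its value at $c^*$, where
\[
\eta=2M\Big(\frac\omega{\sqrt\Lambda}+\frac M\Lambda\Big)=O(n^{-0.06})\le\epsilon/8.
\]
\item The $\role{noise}(K)$ entry of $c(\vec g)$ is always $g_K^*$. By Lemma~\ref{lem:shift}, adding $w$ changes the logarithm of its factor by at most $2P(\omega\sigma_K+P)/\sigma_K^2\le4P/q_0$.
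\item For $i<K$ we have $q_i\ge\sigma_i$ and $|d|\le P\le q_i$. Lemma~\ref{lem:wrap} gives
\[
\sum_{g\in\cG_i}\pi_{\sigma_i^2}\big(g+(-1)^id\big)\ge e^{-10Pq_i/\sigma_i^2}\sum_{g\in\cG_i}\pi_{\sigma_i^2}(g).
\]
Here $\sum_i10Pq_i/\sigma_i^2\le(10P/q_0)\sum_{i\ge0}(4/9)^i=18P/q_0$.
\end{enumerate}
Once the heavy factors are replaced by their value at $c^*$, the sum over $\vec g$ factorizes over the levels. Since $2\eta+22P/q_0\le0.25\epsilon+0.22\epsilon$, we obtain
\begin{equation}\label{eq:coset}
\sum_{\vec g}\Pr[c(\vec g)]\le e^{\epsilon/2}\sum_{\vec g}\Pr[c(\vec g)+w].
\end{equation}

\paragraph{Conclusion.} Let $E$ be an event. From each coset of $\mathcal{L}$ that contains a typical vector with $F$-value in $E$, choose one such vector $c^*$, and add up the inequalities \eqref{eq:coset}. The left-hand sides cover all typical $c$ with $F(c)\in E$. The vectors on the right-hand sides are distinct, because translates of distinct cosets by $w$ are disjoint. They satisfy $F'(c(\vec g)+w)=F(c(\vec g))=F(c^*)\in E$. Therefore
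\[
\Pr[F(c)\in E]\le e^{\epsilon/2}\,\Pr[F'(c)\in E]+\delta/4.
\]
Averaging over the conditioning, and adding $\delta/4$ for the exceptional choices of gaps, completes the proof.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Assumption \eqref{eq:regime} implies $W\ge9$ and
\begin{equation}\label{eq:delta}
\delta\le\epsilon^2e^{-W/2}/100.
\end{equation}

\subsection{The view of a single shuffler}

\begin{proof}[Proof of Lemma~\ref{lem:tv}]
Let $f=\nu_1/\nu_0$ on the support of $\nu_0$. Let $y_1,\dots,y_n,y'_1,\dots,y'_n$ be independent samples from $\nu_0$. Put $L_\ell=\frac1\ell\sum_{i\le\ell}f(y_i)$, and define $L'_\ell$ in the same way from the $y'_i$. On the support of $Q_\ell$ the likelihood ratio $Q'_\ell/Q_\ell$ equals $L_\ell$, so
\[
\TV(Q_\ell,Q'_\ell)=\Ex(1-L_\ell)_+.
\]
Closeness of $Q_n$ and $Q'_n$ gives
\[
\Ex f(y_1)\ge1-\delta,\qquad\Ex(L_n-e^\epsilon)_+\le\delta,\qquad\Ex(1-e^\epsilon L_n)_+\le\delta,
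\]
where the first inequality holds because $\nu_1$ has mass at most $\delta$ outside the support of $\nu_0$. By Markov's inequality, $\Pr[L_n>e^{2\epsilon}]\le\delta/\epsilon$ and $\Pr[L_n<e^{-2\epsilon}]\le2\delta/\epsilon$.

The variables $Z_i=(f(y'_i)-f(y_i))/n$ are independent, identically distributed and symmetric, and their sum is $L'_n-L_n$. Since $e^{2\epsilon}-e^{-2\epsilon}\le8\epsilon$,
\begin{equation}\label{eq:tail}
\Pr\Big[\sum_{i\le n}Z_i>8\epsilon\Big]\le3\delta/\epsilon.
\end{equation}

Let $J=\lceil W\rceil\le n$. A \emph{block} is a set $B$ of at most $\lfloor n/J\rfloor$ indices, and we write $Z_B=\sum_{i\in B}Z_i$. For $1\le j\le J$ there are $j$ disjoint sets of size $|B|$, and the sum over the remaining indices is nonnegative with probability at least $1/2$. So \eqref{eq:tail} and \eqref{eq:delta} give
\[
\Pr[Z_B>8\epsilon/j]^j\le6\delta/\epsilon\le e^{-W/2}.
\]
Taking $j=1$ shows that $\Pr[|Z_B|>8\epsilon]\le12\delta/\epsilon$. For $8\epsilon/J\le u\le8\epsilon$, taking $j=\lceil8\epsilon/u\rceil\le16\epsilon/u$ shows that
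\[
\Pr[|Z_B|>u]\le2e^{-Wu/(32\epsilon)}.
\]
This also holds for $0\le u<8\epsilon/J$, where the right-hand side exceeds one. The truncation $\bar Z_B=Z_B\mathbf{1}[|Z_B|\le8\epsilon]$ has mean zero by symmetry, and
\[
\Ex\bar Z_B^2\le\int_0^\infty4u\,e^{-Wu/(32\epsilon)}\,du=(64\epsilon/W)^2.
\]

Partition $\{1,\dots,\ell\}$ into at most $2J\le4W$ blocks, and put $Z=\sum_{i\le\ell}Z_i$. By independence, $\Ex|\sum_B\bar Z_B|\le128\epsilon/\sqrt W$. We have $Z=\sum_B\bar Z_B$ except with probability $48W\delta/\epsilon$, and always $Z\le L'_n\le3+(L'_n-e^\epsilon)_+$. Hence
\[
\Ex Z_+\le128\epsilon/\sqrt W+144W\delta/\epsilon+\delta.
\]
In the other direction, Jensen's inequality over the $y'_i$ gives
\[
\Ex Z_+\ge\frac\ell n\,\Ex(1-\delta-L_\ell)_+\ge\tfrac12\big(\TV(Q_\ell,Q'_\ell)-\delta\big).
\]
Thus $\TV(Q_\ell,Q'_\ell)\le256\epsilon/\sqrt W+291W\delta/\epsilon$. By \eqref{eq:delta} and $W^{3/2}e^{-W/2}\le2$, the last term is at most $6\epsilon/\sqrt W$.
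\end{proof}

\subsection{Arbitrary analyzers}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $V=\mse(\cP)$, and let $t$ be the largest multiple of $m$ that is at most $\sqrt W/(1200\epsilon)$. Then $\sqrt W/(2400\epsilon)\le t\le n/2$. Assign a shuffler $a(i)$ to each user $i\le t$, using every shuffler $t/m$ times.

To \emph{complete} a message $y\in\mathbb{Y}_a$ means to sample from $\cR(0)$ conditioned on coordinate $a$ being $y$. If that event has probability zero, we use a fixed tuple whose coordinate $a$ is $y$.

We construct two coupled views, independently across users. For $i\le t$, draw $\vec y_i\sim\cR(1)$ and let $\vec y\,'_i$ be a completion of its coordinate $a(i)$. For $i>t$, draw $\vec y_i=\vec y\,'_i\sim\cR(0)$. Let $H$ and $H'$ be the views formed from the $\vec y_i$ and from the $\vec y\,'_i$. In each shuffler, at least $t/m$ of the first $t$ users send the same message in both views, so
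\[
\dist(H,H')\le t(1-1/m).
\]

The view $H$ is that of an honest execution on an input with sum $t$. We claim that $H'$ is within total variation distance $1/4$ of the honest view on the all-zero input. Replace $\vec y\,'_1,\dots,\vec y\,'_t$ one at a time by fresh samples from $\cR(0)$. At step $i$, let $\nu_0,\nu_1$ be the laws of coordinate $a(i)$ of $\cR(0)$ and $\cR(1)$, and let $\ell=n-t+1$. Consider the multiset of the tuples of user $i$ and of the last $n-t$ users. Before the step, it is distributed as a sample from $Q'_\ell$ with every message completed independently. After the step, it arises from $Q_\ell$ in the same way. The other tuples are independent of it.

The output of shuffler $a(i)$ is part of the view, so $Q_n$ and $Q'_n$ are $(\epsilon,\delta)$-close. By Lemma~\ref{lem:tv}, each step moves the law of the view by at most $300\epsilon/\sqrt W$. The claim follows from the choice of $t$.

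By the claim and Markov's inequality for the squared error,
\[
\Pr[\cA(H)<t-2\sqrt V]\le1/4,\qquad\Pr[\cA(H')>2\sqrt V]\le1/2.
\]
So some outcome has $\cA(H)-\cA(H')\ge t-4\sqrt V$. By \eqref{eq:lip},
\[
\Big(1-\frac1m\Big)\Inf(\cP)\ge1-\frac{4\sqrt V}t\ge1-9600\,\epsilon\sqrt{V/W}.\qedhere
\]
\end{proof}

\subsection{Additive analyzers}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Let $V=\mse(\cP)$, $I=\Inf(\cP)$ and $t=\lfloor W/(2\epsilon)\rfloor$. Then $W/(3\epsilon)\le t\le n$. If $\sqrt V>t/6$, then $V>W^2/(324\epsilon^2)\ge W/(36\epsilon^2)$ and we are done. Assume that $\sqrt V\le t/6$.

On an input with $t$ ones and $n-t$ zeros, the output is at least $t-2\sqrt V\ge2t/3$ with probability at least $3/4$. Let $Z$ be the output on the all-zero input. Applying differential privacy $t$ times, and then \eqref{eq:delta}, gives
\[
\Pr[Z\ge2t/3]\ge\tfrac34e^{-\epsilon t}-\delta/\epsilon\ge\tfrac12e^{-\epsilon t}.
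\]

On the other hand, $Z$ is a sum of $n$ independent terms, each lying in an interval of length $I$. Its mean is at most $\sqrt V\le t/6$ and its variance is at most $V$. The inequality $e^u\le1+u+u^2e^{|u|}/2$, applied to each centered term, gives
\[
\Ex\,e^{4\epsilon(Z-\Ex Z)}\le\exp\big(8\epsilon^2Ve^{4\epsilon I}\big).
\]
By Markov's inequality, $\Pr[Z\ge2t/3]\le\exp(-2\epsilon t+8\epsilon^2Ve^{4\epsilon I})$. Comparing the two bounds,
\[
8\epsilon^2Ve^{4\epsilon I}\ge\epsilon t-\ln2\ge W/3-\ln2\ge W/4.\qedhere
\]
\end{proof}

\section{Technical Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The ratio is a product of $|d|$ factors $(\lambda/l)^{\pm1}$, each with $|l-\lambda|\le|g-\lambda|+|d|\le\lambda/2$. In this range $|\ln(l/\lambda)|\le2|l-\lambda|/\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wrap}]
We may assume that $\cG$ is nonempty. Draw $g\in\cG$ with probability proportional to $\pi_\lambda(g)$. We first show that $\Ex|g-\lambda|\le4q$.

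For $g\ge\lambda+q$, Bernoulli's inequality and $q^2\ge\lambda$ give
\[
\frac{\pi_\lambda(g+q)}{\pi_\lambda(g)}\le(1+q/\lambda)^{-q}\le\frac1{1+q^2/\lambda}\le\frac12.
\]
The elements of $\cG$ that are at least $\lambda+q$, if any, form a progression $g_0,g_0+q,\dots$ with $g_0<\lambda+2q$. Conditioned on lying in this progression, $g$ equals $g_0+lq$ with probability at most $2^{-l}$. So the conditional mean of $|g-\lambda|$ is at most $2q+q\sum_{l\ge0}l2^{-l}=4q$.

For $q\le g\le\lambda-q$ we have $\pi_\lambda(g-q)/\pi_\lambda(g)\le(1-q/\lambda)^q\le e^{-1}$, so the same bound holds conditioned on $g\le\lambda-q$. In the remaining case $|g-\lambda|<q$. This proves $\Ex|g-\lambda|\le4q$.

Jensen's inequality and Lemma~\ref{lem:shift} now give
\[
\frac{\sum_{g\in\cG}\pi_\lambda(g+d)}{\sum_{g\in\cG}\pi_\lambda(g)}
=\Ex\,\frac{\pi_\lambda(g+d)}{\pi_\lambda(g)}
\ge\exp\Big(-\frac{2|d|(4q+|d|)}\lambda\Big)\ge e^{-10|d|q/\lambda}.\qedhere
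\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
(i) Under \eqref{eq:grid} we have $\nabla_j(v)=B_{v+e_j}-B_v$. The term of $\cnt_o(h)$ indexed by $(\alpha,\beta)$ therefore telescopes to $B_{o+\alpha e_1+\beta e_2}-B_o$. Summing over the $q$ pairs $(\alpha,\beta)$ gives the claim.

(ii) Collecting terms gives $\cnt_o(h)=\sum_{j=1}^2\sum_v\psi_j(v)\nabla_j(o+v)$, where the coefficients $\psi_j(v)\ge0$ do not depend on $o$ and satisfy $\sum_v\psi_j(v)=q(b-1)/2$. Define $\nabla'_j$ from $h'$. Then $\|\nabla_j-\nabla'_j\|_1\le4$, and so
\[
\frac1q\sum_o|\cnt_o(h)-\cnt_o(h')|\le\frac{b-1}2\sum_{j=1}^2\|\nabla_j-\nabla'_j\|_1\le4b.\qedhere
\]
\end{proof}

\end{document}
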